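# Identification of Nonseparable Triangular Equations from One Measurement of the Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing results for nonseparable triangular equations with a mismeasured instrument rely on two measurements of it. I show that one is enough, even when its error has an arbitrary unknown distribution. Under a tail condition on the instrument and a completeness condition on the two disturbances, I find all observationally equivalent structures. The outcome function is always identified. Up to location, so are the first stage and the distributions of the instrument and the measurement error, with one exception: a normal instrument that enters through a linear index. If the instrument is bounded on one side, a support condition replaces both the tail and the completeness conditions for identifying the outcome function. For that case I give a closed-form estimator of the structural derivative and its rate of convergence.

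## 1 Introduction

This paper asks whether a single error-laden measurement of an instrument can identify a nonseparable triangular model. The model is

$$Y=m(X,\epsilon),\qquad X=h(W^*,\eta),\qquad W=W^*+\Delta W. \tag{1}$$

The functions $m$ and $h$ are strictly increasing in their scalar disturbances, and $W^*$, $(\epsilon,\eta)$ and $\Delta W$ are mutually independent. The researcher observes $(Y,X,W)$ and knows nothing about the distribution of $\Delta W$. The main parameters are the structural derivative, the local average response of Altonji and Matzkin (2005), and the average response:

$$\rho(y,x)=m_x\big(x,m^{-1}(x,y)\big),\qquad \mathbf{LAR}(x)=E[\rho(Y,X)\mid X=x],\qquad \mathbf{AR}=E[\rho(Y,X)].$$

Subscripts denote partial derivatives, and $m^{-1}$ is the inverse in the second argument.

As an example, let $Y$ be a budget share, $X$ total expenditure and $W^*$ income. Wu (2024) identifies the three parameters when income is reported twice. He recovers the distribution of $(Y,X,W^*)$ by deconvolution and then proceeds as if $W^*$ were observed. A cross-sectional survey, however, usually has only one report. In a linear model that report would be a valid instrument. In (1) it generally yields no control variable, because $X$ depends on two unobservables once $W$ is given. A second report therefore appears to be the price of nonseparability.

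I show that the second report is unnecessary. Theorem 1 describes observational equivalence exactly, without restricting the range of the instrument. Two structures generate the same data only if they differ by a translation, or if $W^*$ is normal, $X=H(W^*+\zeta(\eta))$, and a normal component has been moved between the measurement error and the instrument. Neither operation changes $m$. Theorem 2 identifies $m$ without any completeness condition when $W^*$ is bounded below, as it is in Wu (2024).

Theorem 1 rests on endogeneity itself. Given $X=x$, the instrument determines $\eta$, so $Y$ is a noisy signal of $W^*$. The distribution of this signal is unknown, but the model requires it to be the same for every $x$ up to changes of variables. When two equivalent structures differ by more than a translation, I show that one of these changes of variables extends to an automorphism of the complex plane. This forces a linear index, and then normality.

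The closest papers are Wu (2024) and Schennach, White and Chalak (2012), both of which use two measurements. With an observed instrument, identification is due to Chesher (2003), Imbens and Newey (2009), Torgovitsky (2015) and D'Haultfœuille and Février (2015); see also Sunada (2026). One could instead ignore the first stage and use only $\epsilon\perp W$, as in Chernozhukov and Hansen (2005) and Chen, Chernozhukov, Lee and Newey (2014). Section 5 shows that this restriction can fail to identify $m$ when Theorem 1 applies.

This paper also relates to work on measurement error without side information. Reiersøl (1950) found that normality is the only obstruction in the linear model. Schennach and Hu (2013) and Ben-Moshe, D'Haultfœuille and Lewbel (2017) treat regressions with additive disturbances. Gassiat, Le Corff and Lehéricy (2022) combine Hadamard's theorem with the absence of common zeros to identify signals whose tails are lighter than normal. The first step of my proof adapts their argument. Their tail restriction removes an exponential-polynomial factor, and my remaining steps use the triangular structure to determine that factor when it is present. Theorem 2 is a form of identification at infinity (Chamberlain, 1986), with the limit taken in the argument of a Laplace transform.

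Section 2 states the assumptions and Section 3 the identification results. Section 4 treats estimation, Section 5 gives examples, and Section 6 concludes.

## 2 The Model

A *structure* consists of $m$, $h$ and the distributions of $(\epsilon,\eta)$, $W^*$ and $\Delta W$. Two structures are *observationally equivalent* if they give $(Y,X,W)$ the same distribution. A parameter is *identified* under a list of assumptions if it agrees across all observationally equivalent structures that satisfy them. Exogenous covariates can be conditioned on and are left out.

**Assumption 1.** $W^*$ has a density, and its support $\mathcal W$ is an interval. The function $h$ is continuously differentiable on $\mathcal W\times(0,1)$, with $h_w>0$ and $h_v>0$. With $\mathcal X=h(\mathcal W\times(0,1))$, the function $m$ is continuously differentiable on $\mathcal X\times(0,1)$, with $m_e>0$.

**Assumption 2.** $W^*$, $(\epsilon,\eta)$ and $\Delta W$ are mutually independent, and $\epsilon$ and $\eta$ are each uniform on $(0,1)$. The function $G(e\mid v)=P(\epsilon\le e\mid\eta=v)$ is continuous on $[0,1]\times(0,1)$ and strictly increasing in $e$.

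These are regular versions of the monotonicity, independence and relevance conditions in Wu (2024). The uniform marginals and the sign of $h_w$ are normalizations. The error $\Delta W$ need not have a density or any moments, and its characteristic function may have zeros. I write $r(x,w)=P(X\le x\mid W^*=w)$, so that $\eta=r(X,W^*)$.

Theorem 1 uses two further conditions.

**Assumption 3.** $E[\exp(|W^*|^{1+\delta})]<\infty$ for some $\delta>0$.

**Assumption 4.** If $E|g(\eta)|<\infty$ and $E[g(\eta)\mid\epsilon]=0$ almost surely, then $g(\eta)=0$ almost surely.

Assumption 3 covers bounded variables, normal variables and finite normal mixtures. Assumption 4 restricts only the copula of the disturbances.

For a sufficient condition, suppose that a strictly increasing function of $\epsilon$ equals $\psi(\eta)+\xi$. Let $\psi$ be one-to-one, and let $\xi$ be independent of $\eta$ with a characteristic function that has no zeros. Then $E[g(\eta)\mid\epsilon]=0$ gives $E[g(\eta)e^{it\psi(\eta)}]=0$ for all $t$, so $g(\eta)=0$. Every nondegenerate Gaussian copula with nonzero correlation is of this form.

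## 3 Identification

### 3.1 Identification when the distribution of $Y,X,W^*$ is known

The first lemma is a version of the results of Chesher (2003) and Torgovitsky (2015) under the present assumptions.

**Lemma 1.** *Under Assumptions 1 and 2, the distribution of $(Y,X,W^*)$ determines $m$, $h$ and $G$.*

**Proof.** See Appendix B.

### 3.2 Identification from one measurement

Two operations leave the data unchanged. A *translation* replaces $(W^*,\Delta W)$ by $(W^*+c,\Delta W-c)$ and $h(w,v)$ by $h(w-c,v)$. The other operation is available only for special structures.

**Definition 1.** A structure is a *normal index structure* if $W^*$ is normal and $h(w,v)=H(w+\zeta(v))$ for strictly increasing functions $H$ and $\zeta$.

Suppose also that $\Delta W=N+\widetilde{\Delta W}$, where $N$ is normal with mean zero and variance $\sigma^2>0$, and $N$, $\widetilde{\Delta W}$, $W^*$, $(\epsilon,\eta)$ are mutually independent. Put

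$$\tilde W^*=W^*+N,\qquad \lambda=\frac{\operatorname{Var}W^*}{\operatorname{Var}W^*+\sigma^2},\qquad \tilde\zeta=\zeta(\eta)+W^*-\lambda\tilde W^*.$$

The *normal transfer* is the structure

$$Y=m(X,\epsilon),\qquad X=H(\lambda\tilde W^*+\tilde\zeta),\qquad W=\tilde W^*+\widetilde{\Delta W},$$

with first-stage disturbance $\tilde\eta=F_{\tilde\zeta}(\tilde\zeta)$.

**Lemma 2.** *A normal transfer of a structure satisfying Assumptions 1–4 also satisfies them. It has the same $m$ and is observationally equivalent to the original structure.*

**Proof.** See Appendix B.

The main result is that there is no other ambiguity.

**Theorem 1.** *Two structures satisfying Assumptions 1–4 are observationally equivalent if and only if, after a translation, they coincide or one is a normal transfer of the other. In particular:*

*(i) The function $m$ is always identified, and hence so are $\rho$, $\mathbf{LAR}$ and $\mathbf{AR}$.*

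*(ii) Unless the structure is a normal index structure, $h$, $G$ and the distributions of $W^*$ and $\Delta W$ are identified up to translation.*

**Proof.** See Appendix B.

If $\Delta W$ is known to have mean zero, the translation is fixed. Part (ii) then recovers the distribution of $(Y,X,W^*)$, which is the object Wu (2024) obtains from two measurements.

Part (i) remains true if structures with $\epsilon\perp\eta$ are admitted alongside those satisfying Assumption 4. For such structures $Y\perp W\mid X$, and $m(x,\cdot)$ is the conditional quantile function of $Y$. Under Assumption 4 this conditional independence is impossible. It would give $E[e^{itW^*}\mid Y,X]=E[e^{itW^*}\mid X]$ for small $t\neq0$, contradicting Lemma 3 in Appendix A. The data therefore distinguish the two cases.

### 3.3 Identification without completeness

I now drop Assumptions 3 and 4 and suppose that the instrument has a lowest value, which need not be known.

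**Assumption 5.** (i) $a=\inf\mathcal W>-\infty$. (ii) Either $h(a,(0,1))=\mathcal X$, or $h$ and $G$ extend continuously to $v=1$ with $G(\cdot\mid1)$ strictly increasing.

Part (ii) allows the support of $X$ to be fixed or to move with the instrument. An instrument bounded above is handled by reversing the signs of $W$ and $X$ and replacing $\eta$ by $1-\eta$.

**Theorem 2.** *Under Assumptions 1, 2 and 5, the function $m$ is identified, and hence so are $\rho$, $\mathbf{LAR}$ and $\mathbf{AR}$.*

**Proof.** See Appendix B.

This proof does not recover the distribution of $\Delta W$. It shows that, for bounded $g$, the tilted means

$$E_s[g]=\frac{E[g(Y,X)e^{-sW^*}]}{E[e^{-sW^*}]},\qquad s>0, \tag{2}$$

are identified. As $s\to\infty$, they reveal the conditional distribution of $(Y,X)$ at $W^*=a$. They also reveal its derivative in the instrument up to a scale factor, and $\rho$ does not depend on that factor.

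## 4 Estimation

### 4.1 The Estimator

Let $M(y,x,w)=P(Y\le y,X\le x\mid W^*=w)$. The conditional distribution function of $Y$ is $M_x/r_x$. It is constant along $w\mapsto(m(h(w,v),e),h(w,v),w)$. When $M$ and $r$ are smooth, differentiating along this curve and using $h_w=-r_w/r_x$ gives Chesher's (2003) formula in the form

$$\rho=\frac1{M_{xy}}\left[\frac{r_xM_{xw}-M_xr_{xw}}{r_w}-\frac{r_xM_{xx}-M_xr_{xx}}{r_x}\right]. \tag{3}$$

Let $\hat E_s$ and $\widehat{\operatorname{Cov}}_s$ be the sample mean and covariance with weights $e^{-sW_i}/\sum_je^{-sW_j}$. Let $\mathcal K$ be the distribution function of a smooth, symmetric, compactly supported density, and put

$$A_i=\mathcal K\big(\sqrt s\,(x-X_i)\big),\qquad B_i=A_i\,\mathcal K\big(\sqrt s\,(y-Y_i)\big).$$

The estimator $\hat\rho(y,x)$ is (3) with $r$, $M$, $r_w$ and $M_w$ replaced by

$$\hat E_s[A],\qquad \hat E_s[B],\qquad \widehat{\operatorname{Cov}}_s(A,W),\qquad \widehat{\operatorname{Cov}}_s(B,W).$$

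Derivatives in $x$ and $y$ are applied to these expressions. No deconvolution is involved.

### 4.2 The Asymptotic Properties of the Estimator

**Assumption 6.**

(i) The sample is IID, $a>-\infty$, and $f_{W^*}(a+t)\asymp t^{\gamma-1}$ as $t\downarrow0$, for some $\gamma>0$.

(ii) $E[e^{-s\Delta W}]<\infty$ for all $s>0$.

(iii) $x\in h(a,(0,1))$ and $y\in m(x,(0,1))$. On the product of $\mathcal W$ and a neighborhood of $(y,x)$, the functions $M$ and $r$ have bounded continuous derivatives up to order four. Also $M_{xy}(y,x,a)>0$.

Define

$$\bar w_s=\frac{E[We^{-sW}]}{E[e^{-sW}]},\qquad \Omega(s)=\frac{E\big[e^{-2sW}\{1+(W-\bar w_s)^2\}\big]}{(E[e^{-sW}])^2}.$$

**Theorem 3.** *Suppose Assumptions 1, 2 and 6 hold, $s=s_n\to\infty$, and $s^5\Omega(s)/n\to0$. Then*

$$\hat\rho(y,x)-\rho(y,x)=O_p\Big(s^{-1}+\sqrt{s^5\Omega(s)/n}\Big).$$

**Proof.** See Appendix B.

If $\Delta W$ is normal with variance $\sigma^2$, then $\Omega(s)=O(s^{\gamma+2}e^{\sigma^2s^2})$. The choice $s=c\sqrt{\log n}$ with $0<c<1/\sigma$ gives the rate $(\log n)^{-1/2}$.

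If instead $\Delta W$ has a lower endpoint, with density of order $t^{\gamma'-1}$ at distance $t$ from it, then $\Omega(s)=O(s^{\gamma+\gamma'})$. The rate $n^{-1/(7+\gamma+\gamma')}$ is then attained. The centered $\chi^2(2)$ error simulated by Wu (2024) has $\gamma'=1$.

## 5 Examples

**Example 1: the single-equation restriction is not enough.** Let $Y=\epsilon$ and $X=W^*+\eta$, with $W^*$ normal. With probability one half, $\epsilon$ is uniform on $(0,1/2)$ and independent of the uniform variable $\eta$. Otherwise $(2\epsilon-1,\eta)$ follows a Gaussian copula with correlation $1/2$. The second component ensures Assumption 4, so Theorem 1 applies.

Take a nonzero smooth function $q$ supported in $(0,1/2)$, with $|q'|<1$. On $\{\epsilon<1/2\}$, the fractional part of $X$ is uniform given $(\epsilon,W)$. Hence $Y+q(Y)\sin(2\pi X)$ is independent of $W$, and it is strictly increasing in $Y$. It defines a false outcome function that satisfies the single-equation restriction. Ishihara (2021) uses a related periodic construction with a binary instrument.

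**Example 2: the classification fails with exponential tails.** Let $E_1,E_2$ be independent standard exponential variables. Put $W^*=\log E_1$, $\Delta W=-\log E_2$ and $X=W^*+\Phi^{-1}(\eta)$, and give $(\epsilon,\eta)$ a Gaussian copula with correlation $1/2$. The sum $E_1+E_2$ is independent of $W=\log(E_1/E_2)$, and

$$X=-\log(1+e^{-W})+\big\{\Phi^{-1}(\eta)+\log(E_1+E_2)\big\}.$$

The data thus also follow (1) with $W$ as an error-free instrument. The second structure satisfies Assumption 4, because the first does and the log-gamma location family is complete. Both structures satisfy Assumptions 1 and 2, both have $E[e^{|W^*|/2}]<\infty$, and neither instrument is normal. The same log-exponential form appears among the exceptions of Schennach and Hu (2013).

**Example 3: the classification fails without endogeneity.** Let $\epsilon\perp\eta$ and $X=W^*+\Phi^{-1}(\eta)$, with $W^*$ uniform and $\Delta W$ normal. Taking $W$ as the true instrument and $F_{X\mid W}(X\mid W)$ as the first-stage disturbance gives an equivalent structure satisfying Assumptions 1–3. So Assumption 4 cannot simply be deleted from Theorem 1(ii).

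## 6 Conclusion

One classical measurement of the instrument identifies the outcome function of a nonseparable triangular model under either of two sets of conditions. With light tails and complete disturbances, it identifies the whole structure up to location, apart from the normal index case. With an instrument bounded on one side, the outcome function is identified without completeness.

I do not know whether $m$ is identified under Assumptions 1 and 2 alone. The estimator covers only the bounded case, and I do not claim that its rate is optimal.

## 7 Appendix

### 7.1 Appendix A: Useful Lemmas

I use three classical theorems.

- **Hadamard.** Suppose two entire functions of order at most $d<\infty$, neither identically zero, have the same zeros with the same multiplicities. Then their ratio is $e^Q$ for a polynomial $Q$ of degree at most $d$ (Stein and Shakarchi, 2003, Chapter 5).
- **Marcinkiewicz.** If a characteristic function is the exponential of a polynomial, that polynomial has degree at most two (Lukacs, 1970, Section 7.3).
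- **Radó.** A continuous function on an open subset of $\mathbb C$ that is holomorphic off its zero set is holomorphic (Rudin, 1987, Chapter 12).

Let $\mu_x$ be the distribution of $W^*$ given $X=x$. Let $K_x(w,\cdot)$ be the distribution of $Y$ given $(X,W^*)=(x,w)$, which is the image of $G(\cdot\mid r(x,w))$ under $m(x,\cdot)$. "Almost every $x$" refers to the distribution of $X$. A tilde marks the objects of a second structure.

**Lemma 3.** *Suppose Assumptions 1, 2 and 4 hold. For almost every $x$, the measure $\mu_x$ has a density and the following property. If $q\in L^1(\mu_x)$ is complex-valued and $\int q(w)K_x(w,S)\,\mu_x(dw)=0$ for all Borel sets $S$, then $q=0$ $\mu_x$-almost everywhere.*

**Proof.** The pair $(X,W^*)$ has density $f_{W^*}(w)r_x(x,w)$ on $\{0<r<1\}$. So $\mu_x$ has a density on the interval $\{w:0<r(x,w)<1\}$, where $r(x,\cdot)$ has a continuous negative derivative. The image of $q\mu_x$ under $r(x,\cdot)$ is therefore $g(v)\,dv$ for an integrable $g$.

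Taking $S=m(x,S')$ gives $E[g(\eta)\mathbf 1\{\epsilon\in S'\}]=0$ for all Borel $S'\subset(0,1)$. Assumption 4 gives $g=0$. Since $r(x,\cdot)$ is one-to-one on that interval, $q\mu_x=0$. ∎

Call a map $\Gamma$ from $\mathbb C$ to the complex measures on $(0,1)$ a *free curve* if $z\mapsto\Gamma(z)(S)$ is entire for each Borel set $S$, and:

(a) its values at any finitely many distinct points are linearly independent;

(b) at no $z$ is the set function $S\mapsto\partial_z\Gamma(z)(S)$ a multiple of $\Gamma(z)$.

By (a), a free curve never vanishes.

**Lemma 4.** *Let $\Gamma$ and $\Lambda$ be free curves, and suppose that*

$$Z=\{(z,u)\in\mathbb C^2:\Gamma(z)\text{ is a multiple of }\Lambda(u)\}$$

*is uncountable. Then $Z$ is the graph of a map $z\mapsto\alpha z+\beta$ with $\alpha\ne0$. Moreover, $\Gamma(z)=\omega(z)\Lambda(\alpha z+\beta)$ for an entire function $\omega$ without zeros.*

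**Proof.** The set $Z$ is closed, since it is defined by the equations

$$\Gamma(z)(S)\Lambda(u)(S')=\Gamma(z)(S')\Lambda(u)(S)\qquad\text{for all }S,S'.$$

By (a), both coordinate projections are one-to-one on $Z$. Let $Z'$ be the set of non-isolated points of $Z$. It is closed and nonempty.

*Local form.* Fix $(z_0,u_0)\in Z'$ and choose $S_0$ with $\Lambda(u_0)(S_0)\ne0$. Then $\Gamma(z_0)(S_0)\ne0$ as well. Near $z_0$ and $u_0$, put

$$\gamma_S(z)=\frac{\Gamma(z)(S)}{\Gamma(z)(S_0)},\qquad \ell_S(u)=\frac{\Lambda(u)(S)}{\Lambda(u)(S_0)}.$$

Locally, $Z$ is the set where $\gamma_S(z)=\ell_S(u)$ for all $S$. By (b), some $S_1$ has $\ell_{S_1}'(u_0)\ne0$. So $Z$ is locally contained in the graph of the holomorphic function $T=\ell_{S_1}^{-1}\circ\gamma_{S_1}$. For every $S$, the zeros of $\gamma_S-\ell_S\circ T$ accumulate at $z_0$, so this function vanishes. Thus $Z$ locally equals the graph.

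*Global form.* It follows that $Z'$ is the graph of a one-to-one holomorphic function $T$ on a nonempty open set $D$. Since $Z'$ is closed, $|T(z)|\to\infty$ as $z$ approaches a finite boundary point of $D$.

Remove from $\mathbb C$ the zero of $T$, if it has one. On the remaining connected set, consider the function equal to $1/T$ on $D$ and to $0$ off $D$. It is continuous, hence holomorphic by Radó's theorem, and it is not identically zero. Therefore $\mathbb C\setminus D$ is discrete and consists of poles of $T$.

Two poles or a multiple pole would contradict injectivity on $D$. So $T$ is a one-to-one meromorphic function on $\mathbb C$, and hence a Möbius map.

*No pole.* Suppose $T$ has a pole at $z_*$. Choose $S_0$ with $\Gamma(z_*)(S_0)\ne0$, and define $\gamma_S$ and $\ell_S$ as before. Every $u$ of large modulus equals $T(z)$ for some $z$ near $z_*$. For such $u$ we have $\Lambda(u)(S_0)\neq0$, and $\ell_S(u)=\gamma_S(z)$ is bounded.

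Hence $\Lambda(\cdot)(S_0)$ has finitely many zeros. Let $R$ be a polynomial, of degree $d$ say, with exactly these zeros and multiplicities. For each $S$, the function $R\ell_S$ is entire and $O(|u|^d)$, so it is a polynomial of degree at most $d$. Its difference of order $d+1$ vanishes. For large real $u$, this is a nontrivial linear relation among $\Lambda(u),\dots,\Lambda(u+d+1)$, contrary to (a).

So $T$ is affine, $D=\mathbb C$ and $Z=Z'$. The factor $\omega$ is locally a ratio of nonvanishing holomorphic functions. ∎

For the last lemma, take two structures that satisfy Assumptions 1 and 2 and give $(Y,X)$ the same distribution. They share $\mathcal X$, which is the interior of the support of $X$. Both $\rho$ and $\tilde\rho$ are continuous on the open set

$$\mathcal O=\{(y,x):x\in\mathcal X,\ y\in m(x,(0,1))\cap\tilde m(x,(0,1))\}.$$

Let $P_w$ be the distribution of $(m(h(w,\eta),\epsilon),h(w,\eta))$, and write $P_wg=\int g\,dP_w$. This distribution is weakly continuous in $w$, and it determines $I_w=h(w,(0,1))$. Let $\mathcal O_w$ be the part of $\mathcal O$ with $x\in I_w$. Let $\mathcal G_w$ be the class of functions

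$$g(y,x)=\chi(x)+\int_{-\infty}^y\psi(u,x)\,du,\qquad \chi'\in C_c^\infty(I_w),\quad\psi\in C_c^\infty(\mathcal O_w).$$

**Lemma 5.** *(i) For $g\in\mathcal G_w$, the derivative $D_wg=\partial_wP_wg$ exists, one-sided at an endpoint of $\mathcal W$, and*

$$D_wg=P_w[(g_x+\rho g_y)\kappa],\qquad \kappa(x)=h_w(w,r(x,w))>0. \tag{4}$$

*(ii) If $P_w=\tilde P_w$ and $D_w=c\tilde D_w$ on $\mathcal G_w$ for a constant $c$, then $\rho=\tilde\rho$ on $\mathcal O_w$.*

*(iii) If $\rho=\tilde\rho$ on $\mathcal O$, then $m=\tilde m$.*

**Proof.** (i) The derivative of $x\mapsto g(m(x,e),x)$ is $g_x+\rho g_y$. It is bounded, and it vanishes for $x$ outside a compact set $J\subset I_w$. For $w'$ near $w$, the condition $h(w',v)\in J$ confines $v$ to a compact subset of $(0,1)$, on which $h_w$ is bounded. Differentiating under the expectation gives (4).

(ii) Taking $\psi=0$ in (4) gives $\kappa=c\tilde\kappa$ on $I_w$. Taking $\chi=0$ then gives $P_w[\psi\kappa(\rho-\tilde\rho)]=0$ for all $\psi$. Since $G(\cdot\mid v)$ is strictly increasing, $P_w$ gives positive mass to every nonempty open subset of $\mathcal O_w$. Continuity gives the claim.

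(iii) For almost every $x$, both $m(x,(0,1))$ and $\tilde m(x,(0,1))$ equal the interior of the support of $Y$ given $X=x$. Fix one such point $x_0$ and put $\varphi(e)=\tilde m^{-1}(x_0,m(x_0,e))$.

For fixed $e$, the set $\{x:m(x,e)=\tilde m(x,\varphi(e))\}$ contains $x_0$ and is closed in $\mathcal X$. It is also open, because near any of its points

$$\frac{d}{dx}\tilde m^{-1}(x,m(x,e))=\frac{\rho-\tilde\rho}{\tilde m_e}=0.$$

So it equals $\mathcal X$. Then $\varphi(\epsilon)=\tilde m^{-1}(X,Y)$ is uniform. Since $\varphi$ is continuous and increasing, it is the identity. ∎

### 7.2 Appendix B: Proofs of Theorems and Lemmas in the Main Text

**Proof of Lemma 1.** Two structures with the same distribution of $(Y,X,W^*)$ have $P_w=\tilde P_w$ for almost every $w$, and hence for every $w\in\mathcal W$ by continuity. So $D_w=\tilde D_w$, and Lemma 5 gives $m=\tilde m$. The function $h(w,\cdot)$ is the quantile function of $X$ under $P_w$. Finally, $(\epsilon,\eta)=(m^{-1}(X,Y),r(X,W^*))$, so $G$ is determined. ∎

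**Proof of Lemma 2.** The variable $N'=W^*-\lambda\tilde W^*$ is nondegenerate, jointly normal with $\tilde W^*$, and uncorrelated with it. Hence $\tilde W^*$, $N'$, $(\epsilon,\eta)$ and $\widetilde{\Delta W}$ are mutually independent. The variables $(Y,X,W)$ and the function $m$ are unchanged.

The function $H(u)=h(u-\zeta(v),v)$ has a continuous positive derivative, and $\tilde\zeta=\zeta(\eta)+N'$ has a continuous positive density. This gives Assumption 1. Assumption 2 follows from

$$P(\epsilon\le e\mid\tilde\zeta=u)=\frac{E[G(e\mid\eta)f_{N'}(u-\zeta(\eta))]}{E[f_{N'}(u-\zeta(\eta))]}.$$

Assumption 3 holds by normality.

For Assumption 4, let $g(\tilde\zeta)$ be integrable with $E[g(\tilde\zeta)\mid\epsilon]=0$, and put $\bar g(z)=E[g(z+N')]$. Assumption 4 for the original structure gives $\bar g(\zeta(\eta))=0$ almost surely. So the integral defining $\bar g$ converges absolutely and vanishes at uncountably many points. Up to a positive factor and a rescaling of $z$, it is the two-sided Laplace transform of $gf_{N'}$. By analyticity and uniqueness of that transform, $g=0$ almost everywhere. ∎

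**Proof of Theorem 1.** Lemma 2 gives the "if" part. For the converse, take two observationally equivalent structures satisfying Assumptions 1–4.

*Step 1. The Laplace transforms differ by the exponential of a polynomial.*

For bounded measurable $g$, put $L_g(s)=E[g(Y,X)e^{sW^*}]$. Since $|sw|\le|w|^{1+\delta}+|s|^{1+1/\delta}$, Assumption 3 makes $L_g$ entire and of finite order. With $\phi$ denoting the characteristic function of $\Delta W$,

$$L_g(it)\phi(t)=E[g(Y,X)e^{itW}]=\tilde L_g(it)\tilde\phi(t).$$

Neither $\phi$ nor $\tilde\phi$ vanishes near zero. Therefore

$$L_g\tilde L_1=\tilde L_gL_1 \tag{5}$$

on a segment of the imaginary axis, and hence on $\mathbb C$.

The functions $L_g$ have no common zero. Such a zero $s_0$ would give $E[e^{s_0W^*}\mid Y,X]=0$, contradicting Lemma 3 with $q(w)=e^{s_0w}$. The same holds for the functions $\tilde L_g$.

By (5), a pole of $\tilde L_1/L_1$ would be a common zero of the $L_g$, and a zero would be a common zero of the $\tilde L_g$. Hadamard's theorem now gives

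$$\tilde L_g(s)=e^{Q(s)}L_g(s)\qquad\text{for all }g\text{ and }s, \tag{6}$$

where $Q$ is a polynomial with $Q(0)=0$. It is real, because $\tilde L_1/L_1>0$ on $\mathbb R$.

If $\deg Q\le1$, a translation makes $Q=0$. The distributions of $(Y,X,W^*)$ then agree, and so do $m$, $h$ and $G$ by Lemma 1. Since $L_1$ has isolated zeros, also $\phi=\tilde\phi$. The structures coincide. From now on, suppose $\deg Q\ge2$.

*Step 2. One structure is an analytic smoothing of the other.*

Choose a real $\theta$ with $Q''(\theta)\ne0$. Then $t\mapsto\operatorname{Re}Q(\theta+it)$ is a nonconstant even polynomial. Exchanging the two structures replaces $Q$ by $-Q$, so I may assume

$$|e^{Q(\theta+it)}|\le Ce^{-ct^2}\qquad\text{for some }c,C>0. \tag{7}$$

Define the entire function

$$k(z)=\frac1{2\pi}\int e^{Q(\theta+it)-(\theta+it)z}\,dt. \tag{8}$$

For a suitable constant $C$,

$$|k(z)|+|k'(z)|\le C\exp\{-\theta\operatorname{Re}z+C(\operatorname{Im}z)^2\}. \tag{9}$$

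On the real line, $k(u)e^{\theta u}$ is a Schwartz function, and $\int k(u)e^{(\theta+it)u}du=e^{Q(\theta+it)}$. By (6) and uniqueness of Fourier transforms,

$$\tilde E[g(Y,X);\ \tilde W^*\in db]=E[g(Y,X)k(b-W^*)]\,db. \tag{10}$$

In particular, $\tilde W^*$ has the entire density $\tilde f(z)=E[k(z-W^*)]$, which has order at most two by (9). Its support is $\mathbb R$.

For almost every $x$ we have $\int e^{\theta w}\mu_x(dw)<\infty$. For these $x$ define

$$\nu_x(z)(S)=\int k(z-w)K_x(w,S)\,\mu_x(dw),\qquad f_x(z)=\nu_x(z)(\mathbb R).$$

Both are entire in $z$ by (9). Disintegrating (10) in $x$ shows that, for almost every $x$, the measure $\tilde\mu_x$ has density $f_x$ and

$$\nu_x(b)=f_x(b)\tilde K_x(b,\cdot)\qquad\text{for almost every }b\in\mathbb R. \tag{11}$$

Call $x\in\mathcal X$ *regular* if these statements and the conclusions of Lemma 3 for both structures hold at $x$. Regular points have probability one and are dense in $\mathcal X$.

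Let $x$ be regular. Since $f_x$ is entire and not identically zero, the interval $\{b:0<\tilde r(x,b)<1\}$ that carries $\tilde\mu_x$ is all of $\mathbb R$. Evaluated on half-lines, both sides of (11) are continuous in $b$. So (11) holds for every real $b$.

Thus $\nu_x(z)$ is carried by $\tilde m(x,(0,1))$ for real $z$, and by analytic continuation for all $z$. Put $\Gamma_x(z)(S)=\nu_x(z)(\tilde m(x,S))$ for Borel $S\subset(0,1)$. Then

$$\Gamma_x(b)=f_x(b)\,\tilde G(\cdot\mid\tilde r(x,b)),\qquad b\in\mathbb R. \tag{12}$$

*Step 3. Each $\Gamma_x$ is a free curve.*

Suppose $\sum_jc_j\Gamma_x(z_j)=0$ for distinct points $z_j$. Then $\sum_jc_j\nu_x(z_j)=0$. By Lemma 3, the function $q(w)=\sum_jc_jk(z_j-w)$ vanishes $\mu_x$-almost everywhere. As $q$ is entire and $\mu_x$ has a density, $q\equiv0$.

By (8), $2\pi q(w)e^{-\theta w}$ is the Fourier transform of the integrable function

$$t\mapsto e^{Q(\theta+it)}\sum_jc_je^{-(\theta+it)z_j}.$$

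This function therefore vanishes, and all $c_j$ are zero. This proves (a).

For (b), apply the same argument to $q(w)=c_0k(z-w)+c_1k'(z-w)$. It gives $c_0-c_1(\theta+it)=0$ for all $t$, so $c_0=c_1=0$.

*Step 4. The first stage $\tilde h$ has a linear index.*

For regular $x$, let $J_x=\tilde r(x,\mathbb R)$, an open interval. Suppose that $x\ne x'$ are regular and $J_x\cap J_{x'}\ne\emptyset$. There are uncountably many real pairs $(b,b')$ with $\tilde r(x,b)=\tilde r(x',b')$. At each of them, $\Gamma_x(b)$ and $\Gamma_{x'}(b')$ are proportional by (12). By Lemma 4, all these pairs satisfy $b'=\alpha b+\beta$ for fixed $\alpha\ne0$ and $\beta$, which must be real.

The set $\{b:\tilde r(x,b)=\tilde r(x',\alpha b+\beta)\}$ is closed. It also equals the nonempty open set $\{b:\tilde r(x,b)\in J_{x'}\}$. So it is $\mathbb R$, and $J_x=J_{x'}$. If $\alpha\ne1$, the fixed point of $b\mapsto\alpha b+\beta$ would satisfy $\tilde r(x,b)=\tilde r(x',b)$, forcing $x=x'$. Hence $\alpha=1$.

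The intervals $J_x$ are therefore equal or disjoint. They cover $(0,1)$, because for each $v$ the open interval $\tilde h(\mathbb R,v)$ contains a regular point. By connectedness, all of them equal $(0,1)$.

Fix a regular $x_0$. For every regular $x$, there are now a real number $t(x)$ and an entire function $\omega_x$ without zeros such that

$$\tilde r(x,b)=\tilde r(x_0,b-t(x)),\qquad f_x(z)=\omega_x(z)f_{x_0}(z-t(x)). \tag{13}$$

The second identity comes from taking total masses in Lemma 4.

Define an increasing diffeomorphism $\zeta_1:(0,1)\to\mathbb R$ by $\tilde r(x_0,-\zeta_1(v))=v$, and put $H_1(u)=\tilde h(u,\tilde r(x_0,0))$. For regular $x$, (13) gives $x=H_1(t(x))$. It also shows that $\tilde r(x,b)=v$ if and only if $t(x)=b+\zeta_1(v)$. Therefore

$$\tilde h(b,v)=H_1(b+\zeta_1(v)) \tag{14}$$

whenever the left side is regular, and everywhere by continuity.

*Step 5. Both instruments are normal.*

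In the second structure, $V=H_1^{-1}(X)$ equals $\tilde W^*+\zeta_1(\tilde\eta)$. Let $p$ be the continuous density of $\zeta_1(\tilde\eta)$. For almost every $x$, with $u=t(x)$, Bayes' rule gives

$$f_V(u)f_x(u+z)=\tilde f(u+z)p(-z),\qquad z\in\mathbb R,$$

where $0<f_V(u)<\infty$. Apply this at two such points $x$ and $x'$, eliminate $p(-z)$, and use (13) to cancel $f_{x_0}(z)$. The result is

$$f_V(u)\,\omega_x(u+z)\,\tilde f(u'+z)=f_V(u')\,\omega_{x'}(u'+z)\,\tilde f(u+z).$$

Both sides are entire in $z$, so the identity holds on $\mathbb C$. Since $\omega_x$ and $\omega_{x'}$ have no zeros, the zero set of $\tilde f$ is invariant under translation by $u-u'$. This difference takes uncountably many values, while the zero set is countable. So $\tilde f$ has no zeros.

By Hadamard's theorem, $\tilde f$ is the exponential of a polynomial of degree at most two. Thus $\tilde W^*$ is normal. By (6), the characteristic function of $W^*$ is now the exponential of a polynomial. Marcinkiewicz's theorem shows that $W^*$ is normal and $\deg Q=2$.

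Translate both instruments to have mean zero, absorbing the shift in (14) into $\zeta_1$. Then $Q(s)=\sigma^2s^2/2$, and $\sigma^2>0$ by (7).

*Step 6. The second structure is a normal transfer of the first.*

Let $\tau^2=\operatorname{Var}\tilde W^*$, so that $\operatorname{Var}W^*=\tau^2-\sigma^2>0$. Put $\lambda=1-\sigma^2/\tau^2$. By (6) and (14), in the first structure,

$$E\big[e^{it(\lambda V-W^*)+isW^*}\big]=\tilde E\big[e^{it\lambda\zeta_1(\tilde\eta)}\big]\exp\Big\{-\frac{\tau^2}2\big(s-(1-\lambda)t\big)^2+\frac{\sigma^2}2(s-t)^2\Big\}.$$

The coefficient of $st$ in the exponent is $\tau^2(1-\lambda)-\sigma^2=0$. So $\lambda V-W^*$ is independent of $W^*$.

Its conditional quantile function given $W^*=w$ is $v\mapsto\lambda H_1^{-1}(h(w,v))-w$. By independence and continuity, this is a strictly increasing function $\zeta(v)$ that does not depend on $w$. Hence $h(w,v)=H_1((w+\zeta(v))/\lambda)$, and the first structure is a normal index structure.

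Comparing characteristic functions of $W$ gives $\phi(t)=e^{-\sigma^2t^2/2}\tilde\phi(t)$. So $\Delta W$ is distributed as $N+\widetilde{\Delta W}$, with $N$ an independent centered normal variable of variance $\sigma^2$. Form the corresponding normal transfer. By (6), it gives the outcome, the regressor and the latent instrument the same joint distribution as the second structure. It also has the same error distribution. By Lemmas 1 and 2, it coincides with the second structure.

Statements (i) and (ii) follow, since translations and normal transfers preserve $m$, and both ends of a normal transfer are normal index structures. ∎

**Proof of Theorem 2.** Take two equivalent structures and translate them so that $a=\tilde a=0$.

*Step 1. The tilted means agree.*

The functions $L_g$ are holomorphic on $\operatorname{Re}s<0$ and continuous on $\operatorname{Re}s\le0$. As in the previous proof, (5) holds on a segment of the imaginary axis. By the Schwarz reflection principle and the identity theorem, it holds on the half-plane. So the two structures have the same tilted means (2).

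*Step 2. Identification over $I_0=h(0,(0,1))$.*

As $s\to\infty$, the probability measures proportional to $e^{-sw}f_{W^*}(w)\,dw$ and to $we^{-sw}f_{W^*}(w)\,dw$ both converge weakly to the point mass at zero. The first convergence gives $E_s[g]\to P_0g$ for bounded continuous $g$. Hence $P_0=\tilde P_0$.

For $g\in\mathcal G_0$, the ratio $(P_wg-P_0g)/w$ is bounded and tends to $D_0g$ as $w\downarrow0$. Put $d(s)=E[W^*e^{-sW^*}]/E[e^{-sW^*}]$. The second convergence gives

$$\frac{E_s[g]-P_0g}{d(s)}\to D_0g,\qquad \frac{E_s[g]-P_0g}{\tilde d(s)}\to\tilde D_0g.$$

For a nonconstant nondecreasing $g=\chi(x)$, both limits are positive by (4). So $\tilde d(s)/d(s)\to c\in(0,\infty)$, and $D_0=c\tilde D_0$ on $\mathcal G_0$. By Lemma 5(ii), $\rho=\tilde\rho$ on $\mathcal O_0$. If $I_0=\mathcal X$, Lemma 5(iii) completes the proof.

*Step 3. Identification beyond $I_0$.*

Suppose $I_0\ne\mathcal X$. These two sets are common to the structures, so both satisfy the second alternative in Assumption 5(ii). Note that $\inf I_0=\inf\mathcal X$.

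Fix $x\in\mathcal X$ with $x>\sup I_0=h(0,1)$, and let $w_x=\sup\{w:h(w,1)\le x\}$. Then $w_x<\sup\mathcal W$ and $h(w_x,1)=x$. Moreover, $P(X>x\mid W^*=w)>0$ exactly when $w>w_x$.

Consider the distribution tilted by $e^{-sW^*}$ and conditioned on $X>x$. Under it, $W^*\to w_x$ in probability as $s\to\infty$. For each $v<1$ we have $h(w,v)<x$ near $w_x$. Hence $\eta\to1$ and $X\to x$ in probability. The distribution of $\epsilon$ given $(W^*,\eta)$ remains $G(\cdot\mid\eta)$. So the distribution of $Y$ converges to the image of $G(\cdot\mid1)$ under $m(x,\cdot)$.

By Step 1, this limit is the same in both structures. Equating quantiles gives

$$m\big(x,G^{-1}(u\mid1)\big)=\tilde m\big(x,\tilde G^{-1}(u\mid1)\big),\qquad 0<u<1.$$

Differentiating in $x$ gives $\rho=\tilde\rho$ for $x>\sup I_0$. Continuity covers $x=\sup I_0$, and Lemma 5(iii) gives $m=\tilde m$. ∎

**Proof of Theorem 3.** Translate so that $a=0$. Let $E_s$ now denote expectation under the distribution tilted by $e^{-sW}$. Under it, $W^*$, $(\epsilon,\eta)$ and $\Delta W$ remain independent. For bounded $g(Y,X)$, with $\varphi(w)=P_wg$,

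$$E_s[g]=E_s[\varphi(W^*)],\qquad \operatorname{Cov}_s(g,W)=\operatorname{Cov}_s(\varphi(W^*),W^*).$$

*Bias.* Assumption 6(i) gives $E_s[(W^*)^j]=O(s^{-j})$ for each $j\geq1$. It also bounds the tilted probabilities of $[0,1/s]$ and $[2/s,3/s]$ away from zero. So $\operatorname{Var}_s(W^*)\asymp s^{-2}$. When $\varphi'$ and $\varphi''$ are bounded, Taylor's theorem and the Cauchy–Schwarz inequality give

$$E_s[g]=\varphi(0)+O(s^{-1}),\qquad \frac{\operatorname{Cov}_s(g,W)}{\operatorname{Var}_s(W^*)}=\varphi'(0)+O(s^{-1}).$$

For each $g$ used in $\hat\rho$, the function $\varphi$ is a kernel smoothing of $M$, $r$, or one of their derivatives of order at most two in $(y,x)$. By Assumption 6(iii), $\varphi'$ and $\varphi''$ are bounded uniformly for large $s$. The kernel is symmetric and the bandwidth is $s^{-1/2}$, so smoothing changes each required term by $O(s^{-1})$.

*Sampling error.* Let $\delta_n=\sqrt{\Omega(s)/n}$. For $j=0,1$, the average

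$$\frac1n\sum_i\frac{e^{-sW_i}g(Y_i,X_i)(W_i-\bar w_s)^j}{E[e^{-sW}]}$$

has mean $E_s[g\,(W-\bar w_s)^j]$ and variance at most $\|g\|_\infty^2\delta_n^2$. Apply this to $g$ and to the constant $1$, and note that $|\operatorname{Cov}_s(g,W)|=O(\|g\|_\infty)$. It follows that $\hat E_s[g]$ and $\widehat{\operatorname{Cov}}_s(g,W)$ have sampling error $O_p(\|g\|_\infty\delta_n)$.

In the means, $\|g\|_\infty=O(s)$. In the covariances, $\|g\|_\infty=O(s^{1/2})$. Dividing all covariances by $\operatorname{Var}_s(W^*)$ leaves $\hat\rho$ unchanged. After this division, every input to (3) is within $O_p(s^{-1}+s^{5/2}\delta_n)$ of its value at $w=0$. The denominators $M_{xy}$, $r_x$ and $r_w$ are nonzero there, which proves the result. ∎
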